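\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}

\title{Relaxing the Cardinality Bound in Weighted Boolean CSPs:\\
A Classification of Finite Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

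\begin{document}
\maketitle

\begin{abstract}
Suppose that an assignment with at most $k$ true variables attains a prescribed
objective value in a weighted Boolean constraint satisfaction instance. How many
true variables does an FPT algorithm need to attain the same value? For coverage
constraints of bounded arity, $k+1$ suffice. For clauses of arity three, Kar,
Saha, and Sahu showed that no computable bound suffices unless $\FPT=\Wone$.

We answer the question for every fixed finite language of Boolean relations and,
more generally, of rational-valued functions of Boolean variables. Assume
$\FPT\ne\Wone$ and set aside two trivial polynomial-time cases. Then some
computable bound suffices if and only if all functions are monotone. The best
bound is $k+1$ if and only if, in addition, a variable with zero marginal value
keeps zero marginal value when further variables become true. Every other
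monotone language needs $\Omega(k)$ additional variables, and $O(k^r)$ suffice,
where $r$ is the largest size of a minimal set of arguments that can increase a
function. Under the Strongish Planted Clique Hypothesis, the exponent $r$ is
optimal for each of these languages. Under both assumptions, the optimal number
of additional variables is thus zero, one, of order $k^r$ for a positive integer
$r$, or not bounded by any computable function of $k$.

The main tool is a deterministic reduction from \textsc{Clique} to distinguishing
graphs that contain $K_{s,m}$ from graphs whose subgraphs on at most $m$ vertices
are all $(s-1)$-degenerate, where $m$ may be arbitrarily large compared with $s$.
It implies that, unless $\FPT=\Wone$, no computable bound suffices even for
unweighted formulas of unit clauses and implications, which can be optimized by a
minimum cut when there is no cardinality bound.
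\end{abstract}

\section{Introduction}

An algorithm for a cardinality-constrained problem can be allowed to err in two
ways. It may respect the bound $k$ and lose part of the objective value, or it
may match the optimum value and exceed the bound. We study the second kind of
guarantee. A \emph{$g$-relaxation} is an FPT algorithm, parameterized by $k$,
that meets a given target with at most $g(k)$ true variables whenever $k$ true
variables can meet it. Since the target is preserved exactly, it makes no
difference whether we maximize the satisfied weight or minimize the unsatisfied
weight.

Two extremes are known. Jain et al.~\cite{jain} gave a $(k+1)$-relaxation for
coverage on biclique-free incidence graphs, and Kundu et al.~\cite{kundu} extended
it to weighted instances of bounded semi-ladder index. In particular, one extra
variable suffices for positive clauses of bounded arity. Kar, Saha, and
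Sahu~\cite[Section~6]{kss} proved that \textsc{Min-Unsat SAT} and
\textsc{Min-Unsat CSP} have no $g$-relaxation for any computable $g$ unless
$\FPT=\Wone$. Their lower bound holds for clauses of arity three and under each
incidence restriction that they consider.

Those restrictions therefore do not explain the difference between the two
extremes, and we look at the constraints instead. \emph{Which types of constraints
allow the cardinality bound to be relaxed, and by how much must it be relaxed?}

\paragraph*{Constraint languages.}
A language $\Gamma$ is a fixed finite set of functions
$\phi\colon\{0,1\}^a\to\mathbb Q$, and the objective is to maximize a positively
weighted sum of these functions applied to tuples of distinct variables.
Functions with values in $\{0,1\}$ are relations and give \textsc{Min-Unsat CSP}.
We call $\Gamma$ \emph{trivial} if all its functions are maximized by the all-zero
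tuple, or if all of them are affine. Trivial languages are solvable exactly in
polynomial time.

Three further properties determine the answer. A language is \emph{monotone} if
changing an argument from zero to one never decreases a function. A monotone
language is \emph{synergy-free} if an argument whose change brings no gain still
brings no gain after other arguments have been changed to one. Its \emph{rank} is
the largest size of an inclusion-minimal set of arguments whose change to one
increases a function, starting from any tuple. For example, $x\vee y$ is
synergy-free, $x\wedge y$ has rank two, and $y+xy$ has rank one but is not
synergy-free.

\paragraph*{Our results.}
Table~\ref{tab:results} summarizes the classification, which is stated formally as
Theorem~\ref{thm:main}. The algorithms are deterministic, accept rational weights,
and run in $k^{O(k)}N^{O(1)}$ time on inputs of size $N$. The lower bounds concern
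weighted instances and hold for integer weights written in unary. They assume
$\FPT\ne\Wone$, except that the optimality of an exponent $r\ge2$ assumes the
Strongish Planted Clique Hypothesis (SPCH) of Manurangsi, Rubinstein, and
Schramm~\cite{mrs}.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{0.25\textwidth}
 >{\raggedright\arraybackslash}X l
 >{\raggedright\arraybackslash}p{0.24\textwidth}@{}}
\toprule
\textbf{Language} & \textbf{Examples} & \textbf{Achievable $g(k)$}
 & \textbf{Excluded $g(k)$}\\
\midrule
trivial & $\{x\to y\}$; $\{x,\neg x\}$ & $k$ & ---\\
\midrule
nontrivial, synergy-free & $\{x\vee y\}$; $\{x+y+xy\}$ & $k+1$ & $k$\\
\midrule
monotone of rank one, not synergy-free & $\{y+xy\}$ & $O(k)$ & $k+o(k)$\\
\midrule
monotone of rank $r\ge2$ & at least $r$ of $d$ arguments are true & $O(k^r)$
 & $k+o(k)$;\newline $o(k^r)$ under SPCH\\
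\midrule
nontrivial, not monotone & $\{x\oplus y\}$; $\{x,\ x\to y\}$ & ---
 & every computable $g$\\
\bottomrule
\end{tabularx}
\caption{Relaxations for weighted instances over a fixed finite language.
The exclusions assume $\FPT\ne\Wone$ unless SPCH is indicated.}
\label{tab:results}
\end{table}

\paragraph*{Monotone languages.}
Every monotone language of rank $r\ge1$ has an $O(k^r)$-relaxation, and every
synergy-free language has a $(k+1)$-relaxation (Theorem~\ref{thm:algorithm}). For
bounded arity, this extends the additive-one guarantee from coverage to all
monotone submodular functions and all strictly increasing functions. Unless
$\FPT=\Wone$, it extends to no further nontrivial language: outside the
synergy-free class, even $o(k)$ additional variables are insufficient
(Theorems~\ref{thm:nonmonotone} and~\ref{thm:linear}).

\paragraph*{Nonmonotone languages.}
Unless $\FPT=\Wone$, a nontrivial language that is not monotone has no
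$g$-relaxation for any computable $g$ (Theorem~\ref{thm:nonmonotone}). The method
of~\cite{kss} cannot prove this in general. In its no-instances, no assignment of
any Hamming weight meets the target, so it requires the problem to be hard without
the cardinality bound. For a language such as $\{x,\neg x,x\to y\}$, that problem
is a minimum cut. A reduction must then exclude the solutions of size at most
$g(k)$, for an arbitrarily fast-growing $g$, while larger solutions may exist.

We obtain such a reduction from a gap theorem for graphs
(Theorem~\ref{thm:gap}). Given an instance of $\ell$-\textsc{Clique} with
$\ell\ge14$ and any $m$, it constructs a graph in time FPT in $\ell+m$. With
$s=\binom\ell2$, this graph contains $K_{s,m}$ in the yes-case. In the no-case, all
its subgraphs on at most $m$ vertices are $(s-1)$-degenerate.

\paragraph*{Applications.}
The gap theorem strengthens the unweighted lower bound of~\cite{kss} from arity
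three to arity two and from $K_{3,3}$-free to $K_{2,2}$-free incidence graphs,
using only unit clauses and implications (Corollary~\ref{cor:sat}).

The language $\{x,\neg x,x=y\}$ describes cuts between two terminals in an
undirected capacitated graph: the true variables join the source side, and the
unsatisfied weight is the capacity. Minimizing the source side subject to a
capacity bound is the \textsc{Minimum-Size Bounded-Capacity Cut} problem, for which
Hayrapetyan et al.~\cite{hkps} gave a bicriteria approximation. By
Theorem~\ref{thm:nonmonotone}, unless $\FPT=\Wone$, no FPT algorithm that respects
the capacity approximates the optimum size within any computable function of it.

\paragraph*{Related work.}
Kar, Saha, and Sahu~\cite{kssmax} determined the relational Boolean languages for
which the satisfied weight has an efficient parameterized approximation scheme
with $k$ unchanged. Their boundary is incomparable with ours. Unless
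$\FPT=\Wone$, the language $\{x\oplus y\}$ has a scheme but no relaxation, and
$\{x\wedge y\}$ has a relaxation but no scheme. Marx~\cite{marx} classified the
problem of satisfying all constraints with exactly $k$ ones. Rank one and
synergy-freeness are qualitative forms of known relaxations of submodularity; see
Das and Kempe~\cite{daskempe} and Lehmann et al.~\cite{lln}.

Our algorithms adapt the branching on variables of large weighted occurrence
from~\cite[Section~3]{kss}. Repairing an approximate solution with one more object
is the idea behind the additive-one results~\cite{jain,kundu}. For relations, the
upper bounds on $g$ can also be derived from those results, by treating minimal
satisfying sets as the sets of a coverage instance.

Our gap reduction follows Lin's composition of a clique instance with a threshold
graph~\cite{lin}. Bhattacharyya et al.~\cite{evenset} used Lin's theorem to obtain
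every constant gap for the size of a bipartite subgraph with prescribed minimum
degrees. To obtain an arbitrary gap, we use a threshold graph that obeys a sparsity
inequality on all small subgraphs. Excluding subgraphs through generic or random
polynomials goes back to Blagojevi\'c, Bukh, and Karasev~\cite{bbk} and
Bukh~\cite{bukh}. Bukh, Karthik, and Narayanan~\cite{bkn} applied the random
version to threshold graphs.

\paragraph*{Organization.}
Section~\ref{sec:prelim} contains the definitions and two external results.
Section~\ref{sec:algorithms} gives the algorithms. Section~\ref{sec:gap} proves the
gap theorem and can be read independently. Section~\ref{sec:hardness} proves the
lower bounds and assembles the classification, and Section~\ref{sec:conclusion}
concludes.

\section{Preliminaries}\label{sec:prelim}

We identify a Boolean tuple or assignment with its set of ones. For a set function
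$\phi$, write $\phi(T\mid A)=\phi(A\cup T)-\phi(A)$, and omit braces around single
elements. For a graph $G$, let $e_G(S)$ be the number of edges with both ends
in~$S$.

\begin{definition}[Instances]
A \emph{language} is a finite set $\Gamma$ of functions
$\phi\colon2^{[a]}\to\mathbb Q$, where the arity $a$ may depend on $\phi$. An
instance $I=(X,\mathcal C,w)$ over $\Gamma$ consists of variables $X$, constraints
$\mathcal C$, and weights $w\colon\mathcal C\to\mathbb Q_{>0}$. A constraint $C$
applies a function of $\Gamma$ to a tuple of distinct variables, its \emph{scope},
and $\phi_C(S)$ denotes its value under $S\subseteq X$. Put
\[
 f(S)=\sum_{C\in\mathcal C}w(C)\phi_C(S),\qquad
 \OPT(I,k)=\max_{|S|\le k}f(S).
\]
\end{definition}

Adding a constant to a function only shifts the target, and a positive scaling can
be absorbed into the weights. We therefore assume that \emph{all functions are
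integer-valued and vanish on $\emptyset$}. Throughout, $d\ge1$ bounds the arities,
and the integer $\Delta\ge1$ bounds the difference between any two values of one
function. Hidden constants may depend on $\Gamma$.

\begin{definition}[Relaxation]
Let $g\colon\mathbb N\to\mathbb N$ be computable with $g(k)\ge k$. A
\emph{$g$-relaxation} for $\Gamma$ is a deterministic algorithm that, given
$(I,k,t)$ with $\OPT(I,k)\ge t$, returns a set $S$ with $|S|\le g(k)$ and
$f(S)\ge t$. It runs in $h(k)N^{O(1)}$ time for a computable function $h$, where
$N$ is the input size.
\end{definition}

By running a $g$-relaxation up to its time bound and checking the output, we can
distinguish $\OPT(I,k)\ge t$ from $\OPT(I,g(k))<t$ in FPT time.

\begin{definition}[Classes of languages]
A language $\Gamma$ is
\begin{itemize}
\item \emph{trivial} if all its functions are nonpositive, or all are
 \emph{modular}, that is, $\phi(S)=\sum_{x\in S}\phi(x)$ for all $S$;
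\item \emph{monotone} if $\phi(x\mid A)\ge0$ for all $\phi\in\Gamma$, $x$, and $A$;
\item \emph{synergy-free} if it is monotone and $\phi(x\mid A)=0$ implies
 $\phi(x\mid A')=0$ for all $A'\supseteq A$.
\end{itemize}
The \emph{rank} of a monotone language is the maximum, over $\phi\in\Gamma$ and
$A$, of the size of an inclusion-minimal set $T$ with $\phi(T\mid A)>0$. It is zero
if there is no such set.
\end{definition}

For disjoint sets $A,Z$ of arguments of $\phi$, fixing $A$ to one and $Z$ to zero
gives the \emph{restriction} $T\mapsto\phi(T\mid A)$ on the remaining arguments.
Let $\Gamma^*$ be the finite language of all restrictions of functions in $\Gamma$.
It is closed under restrictions. It inherits the bounds $d$ and $\Delta$,
monotonicity, synergy-freeness, and any upper bound on the rank.

\begin{observation}\label{obs:rank}
A synergy-free language has rank at most one. For a nontrivial monotone language
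of relations, the rank is the largest size of a minimal satisfying set, and the
language is synergy-free if and only if this size is one.
\end{observation}

\begin{proof}
If $\phi(T\mid A)>0$, then adding the elements of $T$ one by one gives $x\in T$ and
$A'\supseteq A$ with $\phi(x\mid A')>0$. Synergy-freeness then gives
$\phi(x\mid A)>0$.

For a monotone relation, a minimal $T$ with $\phi(T\mid A)>0$ equals $M\setminus A$
for a minimal satisfying set $M$, and every nonempty $M$ arises for $A=\emptyset$.
If all such $M$ have size at most one, the relation is constant or a disjunction of
some of its arguments, and so it is synergy-free.
\end{proof}

Besides the $\Wone$-hardness of \textsc{Clique} and \textsc{Independent
Set}~\cite{book}, we use two external results.

\begin{proposition}[Chitnis et al.~\cite{chitnis}]\label{prop:separation}
Given a set $X$ and positive integers $a,b$, one can construct in time
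$2^{O(\min\{a,b\}\log(a+b))}|X|^{O(1)}$ a family of subsets of $X$ with the
following property. For all disjoint $A,B\subseteq X$ with $|A|\le a$ and
$|B|\le b$, some member contains $A$ and is disjoint from $B$.
\end{proposition}

SPCH asserts that, for some $\delta\in(0,1/2)$, no $n^{o(\log n)}$-time algorithm
distinguishes, with error at most $1/3$, the random graph $G(n,1/2)$ from the same
graph with a planted clique of size $\lceil n^\delta\rceil$.

\begin{proposition}[{Manurangsi et al.~\cite[Theorem~2]{mrs}}]\label{prop:spch}
Under SPCH, no FPT algorithm parameterized by $K$, given a graph that contains a
$K$-clique, finds $K$ vertices whose number of induced edges is within a factor
$o(K)$ of $\binom K2$.
\end{proposition}

\section{Relaxations for Monotone Languages}\label{sec:algorithms}

Fix a monotone language $\Gamma$ of rank at most $r$, where $r\ge1$. We consider an
instance $I=(X,\mathcal C,w)$ over $\Gamma^*$ with $X\ne\emptyset$ and a remaining
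budget $q\ge1$. For $B\subseteq X$, let
\[
 \mathcal Z(B)=\{C\in\mathcal C:\phi_C(B)>0\}.
\]
Let $Y(B)$ be the set of variables that occur in constraints of $\mathcal Z(B)$ of
total weight greater than $w(\mathcal Z(B))/(2\Delta q)$.

\paragraph*{Algorithmic idea.}
Suppose that $B$ has not yet reached the optimum value. If an optimum solution
meets the small set $Y(B)$, we can guess one of its variables. Otherwise, adding
the optimum solution to $B$ gains at least half of the optimum value, and some $r$
of its variables already gain an $\Omega(q^{-r})$ fraction of that value. This
gain does not shrink as $f(B)$ approaches the optimum. Hence $O(q^r)$ greedy steps
reach the optimum value. For a synergy-free language, we start so close to it that
one step is enough.

\paragraph*{Residual instances.}
The instance $I[x\gets1]$ has variables $X\setminus\{x\}$ and is obtained by fixing
$x$ to one in every constraint. It is an instance over $\Gamma^*$ with objective
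$S\mapsto f(S\mid x)$.

\begin{algorithm}[H]
\caption{$\textsc{Relax}(I,q)$}\label{alg:relax}
\begin{algorithmic}[1]
\If{$q=0$ or $X=\emptyset$} \State \Return $\emptyset$ \EndIf
\State Compute a candidate $S$ and a branching set $Y$ by Lemma~\ref{lem:candidate}
\ForAll{$x\in Y$}
 \State $S_x\gets\{x\}\cup\textsc{Relax}(I[x\gets1],q-1)$
\EndFor
\State \Return a set of maximum value among $S$ and the sets $S_x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Branch or gain]\label{lem:heavy}
For every $B\subseteq X$, we have $|Y(B)|\le2d\Delta q$. If $f(B)<\OPT(I,q)$ and
some optimum solution $O$ for budget $q$ avoids $Y(B)$, then some set $T$ with
$|T|\le r$ satisfies
\[
 f(T\mid B)\ge\frac{\OPT(I,q)}{2\Delta q^r}.
\]
\end{lemma}

\begin{proof}
The weighted occurrences in $\mathcal Z(B)$ of all variables sum to at most
$d\,w(\mathcal Z(B))$, which bounds $|Y(B)|$.

If $C\notin\mathcal Z(B)$, then $\phi_C(O\mid B)=\phi_C(O\cup B)\ge\phi_C(O)$. If
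the scope of $C$ avoids $O$, then $\phi_C(O\mid B)=0=\phi_C(O)$. Since $O$ avoids
$Y(B)$, the remaining constraints have total weight at most
$w(\mathcal Z(B))/(2\Delta)$, and each satisfies
$\phi_C(O\mid B)\ge0\ge\phi_C(O)-\Delta$. Integrality gives
$w(\mathcal Z(B))\le f(B)$. Therefore
\[
 f(O\mid B)\ge f(O)-f(B)/2\ge\OPT(I,q)/2.
\]
Whenever $\phi_C(O\mid B)>0$, the rank bound gives a nonempty $T\subseteq O$ with
$|T|\le r$ and $\phi_C(T\mid B)\ge1\ge\phi_C(O\mid B)/\Delta$. All marginal values
are nonnegative, so
\[
 \sum_{T\subseteq O,\ 1\le|T|\le r}f(T\mid B)\ge f(O\mid B)/\Delta.
\]
The sum has at most $q^r$ terms, and its largest term proves the lemma.
\end{proof}

The next lemma uses the random separation method of Cai, Chan, and
Chan~\cite{cai}, in deterministic form.

\begin{lemma}[A nearly optimal start]\label{lem:start}
If $\Gamma$ is synergy-free and $\eps\in(0,1]$ is rational, then a set $B$ with
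$|B|\le q$ and $f(B)\ge(1-\eps)\OPT(I,q)$ can be found in
$(2q/\eps)^{O(q)}N^{O(1)}$ time.
\end{lemma}

\begin{proof}
Call $x$ \emph{active} in $C$ if $\phi_C(x)>0$. By synergy-freeness, $\phi_C(S)$
depends only on the active variables in $S$. Put $\gamma=\max_xf(x)\le\OPT(I,q)$.
If $\gamma=0$, then $f$ is identically zero, so assume $\gamma>0$. The constraints
in which a given variable is active have total weight at most $\gamma$.

Let $\eta=\eps/(d\Delta q^2)$. Form a graph $G$ on $X$ by joining two variables
when the constraints in which both are active have total weight greater than
$\eta\gamma$. Its maximum degree is at most $d/\eta$. Define $\tilde f(S)$ as the
sum of $f(K)$ over the vertex sets $K$ of the components of $G[S]$.

Let $|S|\le q$. A constraint contributes equally to $f(S)$ and $\tilde f(S)$ unless
it has active variables in two components of $G[S]$. Such variables are
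nonadjacent, so these constraints have total weight at most $\binom q2\eta\gamma$.
Each contributes between $0$ and $d\Delta$ times its weight to either sum. Hence
\begin{equation}\label{eq:error}
 |f(S)-\tilde f(S)|\le\eps\gamma/2.
\end{equation}

Apply Proposition~\ref{prop:separation} with $a=q$ and $b=\lceil qd/\eta\rceil$.
For each set $R$ in the family, maximize $\tilde f$ over the unions of components
of $G[R]$ with at most $q$ vertices. Since $\tilde f$ is additive over these
components, this is a knapsack problem with capacity $q$, solvable by dynamic
programming. Let $B$ be the best union found. For an optimum solution $O$, some $R$
contains $O$ and avoids its neighbors outside $O$. Then $O$ is a union of
components of $G[R]$, so $\tilde f(B)\ge\tilde f(O)$. By~\eqref{eq:error},
$f(B)\ge f(O)-\eps\gamma\ge(1-\eps)\OPT(I,q)$.
\end{proof}

Put $g(q)=q+1$ if $\Gamma$ is synergy-free, and $g(q)=2r\Delta q^r$ otherwise.

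\begin{lemma}[Candidate and branching set]\label{lem:candidate}
In $q^{O(q)}N^{O(1)}$ time, one can compute sets $S,Y\subseteq X$ with
$|S|\le g(q)$ and $|Y|=O(q^{r+1})$ such that $f(S)\ge\OPT(I,q)$ or every optimum
solution meets $Y$.
\end{lemma}

\begin{proof}
Suppose first that $\Gamma$ is synergy-free. Compute $B$ by Lemma~\ref{lem:start}
with $\eps=1/(2\Delta q)$. Let $Y=Y(B)$, and obtain $S$ by adding to $B$ a variable
of maximum marginal value. Assume that an optimum solution avoids $Y$. If
$f(B)\ge\OPT(I,q)$, we are done. Otherwise, Observation~\ref{obs:rank} lets us apply
Lemma~\ref{lem:heavy} with $r=1$. The added variable gains at least
$\eps\OPT(I,q)$, and hence $f(S)\ge\OPT(I,q)$.

In the general case, put $L=2\Delta q^r$ and $B_0=\emptyset$. Obtain $B_{i+1}$ by
adding to $B_i$ a set of size at most $r$ and maximum marginal value. Let $S=B_L$
and $Y=\bigcup_{i<L}Y(B_i)$. The size and time bounds follow. Suppose that an
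optimum solution avoids $Y$ and that $f(S)<\OPT(I,q)$. Then Lemma~\ref{lem:heavy}
applies to every $B_i$ with $i<L$, so each step gains at least $\OPT(I,q)/L$. This
contradicts $f(S)<\OPT(I,q)$.
\end{proof}

\begin{theorem}\label{thm:algorithm}
Every monotone language of rank at most $r$, where $r\ge1$, has a
$2r\Delta k^r$-relaxation. Every synergy-free language has a $(k+1)$-relaxation.
Both run in $k^{O(k)}N^{O(1)}$ time.
\end{theorem}

\begin{proof}
We show by induction on $q$ that Algorithm~\ref{alg:relax} returns a set of size at
most $g(q)$ and value at least $\OPT(I,q)$. This is clear if $q=0$ or
$X=\emptyset$, when it returns the empty set. Otherwise, the size bound follows
from $g(q-1)+1\le g(q)$. If $f(S)<\OPT(I,q)$, then $Y$ contains a variable $x$ of
an optimum solution $O$, and the induction hypothesis gives
\[
 f(S_x)\ge f(x)+f(O\setminus\{x\}\mid x)=\OPT(I,q).
\]
The recursion has depth at most $k$, and each call has $O(k^{r+1})$ children.
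Finally, $k+1\le2r\Delta k^r$ for $k\ge1$, so the first statement also covers
synergy-free languages.
\end{proof}

\section{Hardness of Detecting Small Dense Subgraphs}\label{sec:gap}

\subsection{A Locally Sparse Threshold Graph}

For a finite field $\F$ and a map
$\pi\colon\F^\ell\times\F^{4\ell+1}\to\F^4$, define a bipartite graph
$\mathcal T_\pi$ as follows. Its left vertices are the pairs
$(u,z)\in\F^\ell\times\F^4$, its right vertices are the points
$y\in\F^{4\ell+1}$, and
\[
 (u,z)\text{ is adjacent to }y\quad\Longleftrightarrow\quad\pi(u,y)=z.
\]
A subgraph with $a$ left vertices, $b$ right vertices, and $e$ edges has
$(\ell+4)a+(4\ell+1)b$ coordinates, and they satisfy $4e$ equations. We choose
$\pi$ so that no small subgraph has more equations than coordinates.

\begin{lemma}[Local sparsity]\label{lem:sparse}
Given positive integers $\ell,m,n$, one can construct deterministically, in
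$h(\ell,m)n^{O(1)}$ time for a computable $h$, a graph $\mathcal T_\pi$ over a field
with $|\F|\ge m$ and $|\F|^\ell\ge n$ that has the following property. Every
subgraph with $a$ left vertices, $b$ right vertices, and $e$ edges, where
$a+b\le2m$, satisfies
\begin{equation}\label{eq:sparse}
 4e\le(\ell+4)a+(4\ell+1)b.
\end{equation}
\end{lemma}

\begin{proof}
The field will have characteristic two, and each of the four coordinates of $\pi$
will be a polynomial of total degree less than $m^2$. Let $\lambda$ be the vector
of all their coefficients. Its length $L$ depends only on $\ell$ and $m$. Call a
bipartite graph with designated sides and at most $2m$ vertices \emph{bad} if it
violates~\eqref{eq:sparse}. There are finitely many bad graphs up to isomorphism,
and each has at most $m^2$ edges.

\emph{A polynomial that detects bad subgraphs.}
Fix a bad graph $J$ with $a$ left vertices, $b$ right vertices, and $e$ edges. Let
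$\xi$ be a tuple of $\nu=(\ell+4)a+(4\ell+1)b<4e$ indeterminates, one for each
coordinate of each vertex. The conditions $\pi(u,y)=z$ for the edges of $J$ form a
system
\[
 A_J(\xi)\,\lambda=z_J(\xi)
\]
of $4e$ linear equations in $\lambda$, with entries in $\F_2[\xi]$. Consider any
$4e$ columns of $A_J$ whose determinant $D(\xi)$ is a nonzero polynomial, and let
$\lambda'$ consist of the other $L-4e$ coordinates of $\lambda$. By Cramer's rule,
there is a vector $R\in\F_2[\xi,\lambda']^L$ such that every solution with
$D(\xi)\ne0$, over any field of characteristic two, satisfies
\begin{equation}\label{eq:cramer}
 \lambda=R(\xi,\lambda')/D(\xi).
\end{equation}
The right-hand side consists of $L$ rational functions in $\nu+L-4e<L$
indeterminates. They are therefore algebraically dependent over $\F_2$. That is,
some nonzero $L$-variate polynomial $Q$ over $\F_2$ satisfies
\begin{equation}\label{eq:identity}
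 D^{\deg Q}\,Q(R/D)=0\qquad\text{in }\F_2[\xi,\lambda'].
\end{equation}
We find $Q$ by enumerating polynomials and testing this identity. Let $Q^*$ be the
product of the polynomials $Q$ over all bad graphs and all such choices of columns.
It is nonzero, and its computation depends only on $\ell$ and $m$.

\emph{Choosing the map.}
Let $|\F|$ be the least power of two that is at least
$\max\{2,m,1+\deg Q^*,n^{1/\ell}\}$. Choose $\Omega\subseteq\F$ with
$|\Omega|=1+\deg Q^*$. The nonzero polynomial $Q^*$ does not vanish on all of
$\Omega^L$, so exhaustive search finds $\lambda\in\Omega^L$ with
$Q^*(\lambda)\ne0$. Let $\pi$ have these coefficients. Up to a factor computable
from $\ell$ and $m$, constructing the field and the graph takes
$|\F|^{O(\ell)}$ time, which is within the stated bound.

\emph{Correctness.}
Suppose that $\mathcal T_\pi$ contains a bad graph $J$, with vertex coordinates
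$\xi_0\in\F^\nu$. An edge between $(u,z)$ and $y$ is determined by $(u,y)$, because
$z=\pi(u,y)$. The $e$ edges thus give $e$ distinct points of $\F^{5\ell+1}$. For
each of them, a product of $e-1<m^2$ affine functions is nonzero at that point and
zero at the others. Polynomials of degree less than $m^2$ therefore take arbitrary
prescribed values at these points, and so $A_J(\xi_0)$ has rank $4e$. Hence one of
the determinants considered above has $D(\xi_0)\ne0$. Equations~\eqref{eq:cramer}
and~\eqref{eq:identity} give $Q(\lambda)=0$ for the corresponding $Q$, contradicting
$Q^*(\lambda)\ne0$.
\end{proof}

\subsection{The Degeneracy Gap}

\paragraph*{Construction.}
Let $G$ be a graph on $n$ vertices, let $\ell\ge14$ and $m\ge1$, and put
$s=\binom\ell2$. Construct $\mathcal T_\pi$ by Lemma~\ref{lem:sparse} and identify
$V(G)$ with a subset of $\F^\ell$. Define a bipartite graph $H$ as follows.
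\begin{itemize}
\item Its left vertices are the unordered pairs $\{(u,z),(u',z')\}$ of left
 vertices of $\mathcal T_\pi$ with $uu'\in E(G)$.
\item Its right vertices are those of $\mathcal T_\pi$.
\item A pair is adjacent to $y$ if both its members are adjacent to $y$ in
 $\mathcal T_\pi$.
\end{itemize}

\begin{claim}\label{clm:yes}
If $G$ has an $\ell$-clique, then $H$ contains $K_{s,m}$.
\end{claim}

\begin{proof}
Let $u_1,\dots,u_\ell$ be a clique. The map
$y\mapsto(\pi(u_1,y),\dots,\pi(u_\ell,y))$ sends $\F^{4\ell+1}$ to $\F^{4\ell}$, so
some value $(z_1,\dots,z_\ell)$ has at least $|\F|\ge m$ preimages. Each preimage
is adjacent to all $s$ pairs $\{(u_i,z_i),(u_j,z_j)\}$ with $i<j$.
\end{proof}

\begin{claim}\label{clm:no}
If $G$ has no $\ell$-clique, then every nonempty subgraph of $H$ with at most $m$
vertices has a vertex of degree at most $s-1$.
\end{claim}

\begin{proof}
Suppose that such a subgraph $H'$ has minimum degree at least $s$. Let $J$ be the
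subgraph of $\mathcal T_\pi$ induced by the right vertices of $H'$ and the members
of its left vertices. It has at most $2m$ vertices. Every left vertex of $J$ has
degree at least $s$, because it belongs to a pair with at least $s$ neighbors
in $H'$.

Consider a right vertex $y$. Its neighbors in $\mathcal T_\pi$ have distinct first
coordinates, so its neighbors in $H'$ correspond to at least $\binom\ell2$ distinct
edges of $G$. As $G$ has no $\ell$-clique, these edges have at least $\ell+1$
endpoints. Thus $y$ has degree at least $\ell+1$ in $J$.

If $J$ has $e>0$ edges, it therefore has at most $e/s$ left vertices and at most
$e/(\ell+1)$ right vertices. Dividing~\eqref{eq:sparse} by $e$ gives
\[
 4\le\frac{\ell+4}{s}+\frac{4\ell+1}{\ell+1}
  =4+\frac{\ell+4}{s}-\frac3{\ell+1}.
\]
Hence $3\binom\ell2\le(\ell+4)(\ell+1)$, that is, $\ell^2-13\ell-8\le0$. This is
false for $\ell\ge14$.
\end{proof}

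\begin{theorem}\label{thm:gap}
Given an $n$-vertex graph $G$ and integers $\ell\ge14$ and $m\ge1$, one can
construct deterministically, in $h(\ell,m)n^{O(1)}$ time for a computable $h$, a
bipartite graph $H$ such that the following hold for $s=\binom\ell2$.
\begin{enumerate}
\item If $G$ has an $\ell$-clique, then $H$ contains $K_{s,m}$.
\item Otherwise, $H[S]$ is $(s-1)$-degenerate whenever $|S|\le m$. In particular,
 $e_H(S)\le(s-1)|S|$ for every such $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
The graph $H$ is computable in time polynomial in the size of $\mathcal T_\pi$.
Claims~\ref{clm:yes} and~\ref{clm:no} give the two cases. The edge bound follows by
repeatedly deleting a vertex of degree at most $s-1$.
\end{proof}

When reducing from \textsc{Clique}, we may assume that $\ell$ exceeds any fixed
constant, by adding universal vertices to $G$.

\section{Hardness of Relaxing the Cardinality Bound}\label{sec:hardness}

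\subsection{Fixing Arguments}

Call an instance \emph{integral} if its weights are positive integers written in
unary. We first show that hardness may be proved for $\Gamma^*$ in place of
$\Gamma$. A heavy constraint supplies the constant one. The constant zero is
simulated by so many fresh variables that a small solution can change only a
negligible fraction of them.

\begin{lemma}[Simulating constants]\label{lem:constants}
For every nontrivial $\Gamma$, there is a constant $c$ such that a $g$-relaxation
for integral instances over $\Gamma$ yields a $g^*$-relaxation for integral
instances over $\Gamma^*$, where $g^*(k)=g(k+c)-c$.
\end{lemma}

\begin{proof}
Let $I$ be an integral instance over $\Gamma^*$ with variables $X$, objective $f$,
and total weight $W$, and suppose that $\OPT(I,k)\ge t$. We may round $t$ up to an
integer, and we return $\emptyset$ if $t\le0$. Since $\Gamma$ is nontrivial, there
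are $\psi\in\Gamma$ and an inclusion-minimal set $T$ with $\psi(T)>0$. Put
$c=d|T|$.

We first build an instance $I_1$ that uses functions of $\Gamma$ but may have the
constant zero as an argument. Add a set $P$ of $c$ new variables, divided into $d$
blocks of size $|T|$.
\begin{itemize}
\item Replace each constraint of $I$ by the function of $\Gamma$ of which it is a
 restriction, with the same weight. Put distinct variables of $P$ in the positions
 fixed to one, and the constant zero in the positions fixed to zero.
\item For each block, add $\psi$ with weight $\Delta W+1$, with the block in the
 positions $T$ and the constant zero elsewhere.
\end{itemize}
Let $f_1$ be the objective and put $t_1=t+f_1(P)$. For $S\subseteq X$, we have
$f_1(S\cup P)=f(S)+f_1(P)$. Now consider a set $S_1\not\supseteq P$. Compared with
$P$, it gains at most $\Delta W$ on the constraints of the first kind. By the
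minimality of $T$, it loses at least $\Delta W+1$ on those of the second kind.
Hence $f_1(S_1)\ge t_1$ holds if and only if $P\subseteq S_1$ and
$f(S_1\setminus P)\ge t$.

Let $W_1$ be the total weight of $I_1$ and put $M=g(k+c)\Delta W_1+1$. Form $I_2$
from $M$ copies of the constraints of $I_1$, all on the same variables $X\cup P$.
Each copy receives $d$ private variables, which replace the zeros in its
constraints. This is an integral instance over $\Gamma$, constructed in FPT time.
Its objective $f_2$ equals $Mf_1$ on subsets of $X\cup P$, so
$\OPT(I_2,k+c)\ge Mt_1$.

The relaxation returns $S_2$ with $|S_2|\le g(k+c)$ and $f_2(S_2)\ge Mt_1$. Put
$S_1=S_2\cap(X\cup P)$. At most $g(k+c)$ copies have a private variable in $S_2$,
so
\[
 Mf_1(S_1)\ge f_2(S_2)-g(k+c)\Delta W_1>M(t_1-1).
\]
Integrality gives $f_1(S_1)\ge t_1$. Thus $S_1\setminus P$ has value at least $t$
and size at most $g(k+c)-c$.
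\end{proof}

\begin{lemma}[Expressing graph objectives]\label{lem:quadratic}
For every nontrivial $\Gamma$, there are integers $\kappa>0$ and $\beta\ne0$ with
the following property. Given an $n$-vertex graph $G$ and an integer
$\rho\ge\Delta n$, one can construct in time polynomial in $n+|\rho|$ an integral
instance over $\Gamma^*$ with variables $V(G)$ and objective
\[
 f(S)=\kappa\bigl(\rho|S|+\beta e_G(S)\bigr).
\]
If $\Gamma$ is not monotone, then $\rho$ may be any integer.
\end{lemma}

\begin{proof}
Some marginal value $\phi(x\mid A)$ is positive, so $\Gamma^*$ contains a function
$px$ with $p>0$. If $\Gamma$ is not monotone, then $\Gamma^*$ also contains $-p'x$
with $p'>0$; otherwise put $p'=1$. Some $\phi\in\Gamma$ is not modular, so
$\phi(x\mid A)\ne\phi(x\mid A\cup\{y\})$ for some $A$ and distinct $x,y\notin A$.
This gives a restriction $\alpha x+\alpha'y+\beta xy$ with $\beta\ne0$ and
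$|\alpha|,|\alpha'|\le\Delta$.

Apply this restriction to every edge, in either orientation, with weight
$\kappa=pp'$. The resulting objective is
$\kappa(\sum_{v\in S}a_v+\beta e_G(S))$ for integers $a_v$ with
$|a_v|\le\Delta n$. If $a_v<\rho$, apply $px$ to $v$ with weight $p'(\rho-a_v)$. If
$a_v>\rho$, which can occur only in the nonmonotone case, apply $-p'x$ with weight
$p(a_v-\rho)$.
\end{proof}

\subsection{Hardness for Nonmonotone Languages}

\begin{theorem}\label{thm:nonmonotone}
Unless $\FPT=\Wone$, a nontrivial language that is not monotone has no
$g$-relaxation for any computable $g$, even on integral instances.
\end{theorem}

\begin{proof}
Suppose that a $g$-relaxation exists. Take $g^*$ from Lemma~\ref{lem:constants} and
$\kappa,\beta$ from Lemma~\ref{lem:quadratic}.

If $\beta<0$, let $(G,k)$ be an instance of \textsc{Independent Set}. Choosing
$\rho=|\beta|$ gives the objective $\kappa|\beta|(|S|-e_G(S))$. Set the target to
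$\kappa|\beta|k$. An independent set of size $k$ meets it. Conversely, if a set of
any size meets it, deleting one endpoint of each induced edge leaves an independent
set of size at least $k$. The $g^*$-relaxation thus decides the instance.

If $\beta>0$, let $(G,\ell)$ be an instance of \textsc{Clique} with $\ell\ge14$. Put
$s=\binom\ell2$, $k=s+s^2$, and $m=g^*(k)\ge k$, and construct $H$ by
Theorem~\ref{thm:gap}. Applying Lemma~\ref{lem:quadratic} to $H$ with
$\rho=-\beta(s-1)$ gives an instance $I$ with
\[
 f(S)=\kappa\beta\bigl(e_H(S)-(s-1)|S|\bigr).
\]
If $G$ has an $\ell$-clique, then $H$ contains $K_{s,s^2}$. This subgraph has $k$
vertices, and $s^3-(s-1)(s+s^2)=s$, so $\OPT(I,k)\ge1$. Otherwise
$\OPT(I,g^*(k))\le0$. The relaxation distinguishes these cases. Since $k$ and $m$
are computable from $\ell$, this decides \textsc{Clique} in FPT time.
\end{proof}

For unit clauses and implications, neither weights nor repeated constraints are
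needed.

\begin{corollary}\label{cor:sat}
Unless $\FPT=\Wone$, unweighted \textnormal{\textsc{Min-Unsat SAT}} has no
$g$-relaxation for any computable $g$, even if the clauses are distinct, each is a
unit clause or has the form $\neg x\vee y$, and the incidence graph is
$K_{2,2}$-free.
\end{corollary}

\begin{proof}
Put $k=s+s^2+s^3$ and apply Theorem~\ref{thm:gap} with $m=g(k)$. For each edge
$e=uv$ of $H$, add the clauses $(y_e)$, $(\neg y_e\vee x_u)$, and
$(\neg y_e\vee x_v)$. For each vertex $v$ and each $j\in[s-1]$, add
$(\neg x_v\vee z_{v,j})$ and $(\neg z_{v,j})$. Two variables share at most one
clause, so the incidence graph is $K_{2,2}$-free.

Given an assignment, let $S=\{v:x_v=1\}$. Every edge not inside $S$ has an
unsatisfied clause, and every vertex in $S$ has at least $s-1$. Thus at least
\[
 |E(H)|-e_H(S)+(s-1)|S|
\]
clauses are unsatisfied. In the no-case, this is at least $|E(H)|$ for all
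assignments of Hamming weight at most $g(k)$. In the yes-case, set to one exactly
the $k$ variables $x_v$ and $y_e$ of a copy of $K_{s,s^2}$. This leaves $|E(H)|-s$
clauses unsatisfied.
\end{proof}

\subsection{Hardness for Monotone Languages}

We prove three lower bounds, of increasing size, on the number of additional
variables.

\begin{proposition}\label{prop:exact}
Unless $\FPT=\Wone$, no nontrivial language has a $k$-relaxation, even on integral
instances.
\end{proposition}

\begin{proof}
If $g(k)=k$, then $g^*(k)=k$ in Lemma~\ref{lem:constants}. Apply
Lemma~\ref{lem:quadratic} to an $n$-vertex graph with $\rho=\Delta n$, and consider
the sets of size at most $k$. If $\beta<0$, the target $\kappa\rho k$ is met exactly
by the independent sets of size $k$. If $\beta>0$, the target
$\kappa(\rho k+\beta\binom k2)$ is met exactly by the $k$-cliques.
\end{proof}

\begin{theorem}\label{thm:linear}
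Let $\Gamma$ be monotone but not synergy-free. Unless $\FPT=\Wone$, every
$g$-relaxation for $\Gamma$, even on integral instances, satisfies
$\liminf_{k\to\infty}g(k)/k>1$.
\end{theorem}

\begin{proof}
There are $\phi\in\Gamma$, $x$, and $A\subseteq A'$ with
$\phi(x\mid A)=0<\phi(x\mid A')$. In particular, $\Gamma$ is nontrivial. By moving
along a chain from $A$ to $A'$, we may assume that $A'=A\cup\{y\}$. Hence
$\Gamma^*$ contains a function
\[
 \theta(x,y)=\alpha y+\beta xy,\qquad\alpha\ge0,\quad\beta>0.
\]
Put $\mu=2(\alpha+\beta)$. Suppose that $\liminf g(k)/k=1$. Then the function $g^*$
of Lemma~\ref{lem:constants} also satisfies $\liminf g^*(k)/k=1$.

Let $(G,\ell)$ be an instance of \textsc{Clique} with $\ell\ge14$ and
$s=\binom\ell2\ge\mu/\beta$. Search for an integer $k>s$ such that
\begin{equation}\label{eq:budget}
 sb>(1-1/s)\,g^*(k),\qquad\text{where }b=\lfloor(k-s)/(s+1)\rfloor.
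\end{equation}
The search terminates because $sb/k$ tends to $s/(s+1)>1-1/s$. Construct $H$ by
Theorem~\ref{thm:gap} with $m=g^*(k)\ge b$. Take $V(H)\cup E(H)$ as the variables,
and add the unit-weight constraint $\theta(v,e)$ for each endpoint $v$ of each edge
$e$. For $U\subseteq V(H)$ and $F\subseteq E(H)$, we have
\[
 f(U\cup F)=\sum_{e\in F}\bigl(2\alpha+\beta|e\cap U|\bigr).
\]

If $G$ has an $\ell$-clique, the vertices and edges of a copy of $K_{s,b}$ form a
set of $s+b+sb\le k$ variables with value $\mu sb$.

Otherwise, let $|U|+|F|\le m$, and let $F_1$ consist of the edges of $F$ with both
ends in $U$. Then $|F_1|\le(s-1)|U|$, which is equivalent to
$|F_1|\le(1-1/s)(|U|+|F_1|)$. Each edge of $F_1$ contributes $\mu$. Each other edge
of $F$ contributes at most $\mu-\beta\le(1-1/s)\mu$. By~\eqref{eq:budget},
\[
 f(U\cup F)\le(1-1/s)\,\mu\,(|U|+|F|)<\mu sb.
\]
The $g^*$-relaxation with target $\mu sb$ therefore decides \textsc{Clique} in FPT
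time.
\end{proof}

\begin{theorem}\label{thm:exponent}
Under SPCH, a monotone language of rank $r\ge2$ has no $g$-relaxation with
$g(k)=o(k^r)$, even on integral instances.
\end{theorem}

\begin{proof}
Choose $\phi$, $A$, and a minimal set $T$ of size $r$ with $\phi(T\mid A)>0$. Fix
$A$ to one and all arguments outside $A\cup T$ to zero. By minimality and
monotonicity, this gives the function $\beta x_1\cdots x_r\in\Gamma^*$ with
$\beta>0$. In particular, $\Gamma$ is nontrivial. Suppose that a relaxation exists
with $g(k)=o(k^r)$. Lemma~\ref{lem:constants} gives one for $\Gamma^*$ with
$g^*(k)=o(k^r)$.

Consider a graph that contains a $k$-clique, where $k\ge r$, and apply
$\beta x_1\cdots x_r$ to each of its $r$-cliques. The relaxation finds a set $S$ of
at most $g^*(k)$ vertices that contains at least $\binom kr$ cliques of size $r$.
A graph on $|S|$ vertices with degeneracy $\delta$ has at most $|S|\delta^{r-1}$
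such cliques. By repeatedly deleting vertices of minimum degree from $S$, we
therefore find a nonempty subgraph of minimum degree at least
\[
 D(k)=\left(\binom kr\Big/g^*(k)\right)^{1/(r-1)}.
\]
Note that $D(k)$ tends to infinity.

Now let $G$ contain a $K$-clique, and put $k=\lfloor(K/2)^{1/r}\rfloor$. We handle
bounded values of $K$ by exhaustive search, so we may assume that $k\ge r$ and
$g^*(k)\le k^r\le K/2$. Start with $U=\emptyset$. As long as $|U|<K/2$, the graph
$G-U$ contains a $k$-clique. Apply the procedure above to it, and add the vertices
of the resulting subgraph to $U$. At the end, $K/2\le|U|\le K$ and
$e_G(U)\ge D(k)K/4$. Extending $U$ to $K$ vertices gives approximation factor at
most $2K/D(k)=o(K)$ in FPT time, contradicting Proposition~\ref{prop:spch}.
\end{proof}

\subsection{The Classification}

\begin{theorem}\label{thm:main}
Every finite language $\Gamma$ belongs to exactly one of the following classes.
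\begin{enumerate}
\item $\Gamma$ is trivial. Then it has a polynomial-time $k$-relaxation.
\item $\Gamma$ is nontrivial and synergy-free. Then it has a $(k+1)$-relaxation
 and, unless $\FPT=\Wone$, no $k$-relaxation.
\item $\Gamma$ is monotone of rank $r\ge1$ and not synergy-free. Then it has an
 $O(k^r)$-relaxation and, unless $\FPT=\Wone$, no $(k+o(k))$-relaxation. If $r\ge2$
 and SPCH holds, it has no $o(k^r)$-relaxation.
\item $\Gamma$ is nontrivial and not monotone. Then, unless $\FPT=\Wone$, it has no
 $g$-relaxation for any computable $g$.
\end{enumerate}
The algorithms accept rational weights, and the lower bounds hold for integral
instances.
\end{theorem}

\begin{proof}
A trivial monotone language is modular and hence synergy-free, and a monotone
language of rank zero contains only zero functions. The four classes thus partition
the languages. If all functions are nonpositive, the empty set is optimal. If all
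are modular, an optimum solution consists of up to $k$ variables with the largest
positive values $f(x)$. The second case follows from Theorem~\ref{thm:algorithm}
and Proposition~\ref{prop:exact}. The third follows from
Theorems~\ref{thm:algorithm}, \ref{thm:linear}, and~\ref{thm:exponent}. The fourth
is Theorem~\ref{thm:nonmonotone}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Assuming $\FPT\ne\Wone$, monotonicity decides whether the cardinality bound of a
nontrivial Boolean language can be relaxed at all, and synergy-freeness decides
whether one additional variable is enough. For nontrivial monotone languages of
relations, Observation~\ref{obs:rank} makes the answer particularly simple. If the
largest minimal satisfying set has size $r$, the best bound is $k+1$ for $r=1$ and,
under SPCH, of order $k^r$ for $r\ge2$.

Two limitations remain. For $r\ge2$, the assumption $\FPT\ne\Wone$ alone gives us
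only a linear lower bound on the number of additional variables. Moreover, our
lower bounds for general languages use weights or repeated constraints. Apart from
Corollary~\ref{cor:sat}, we do not treat unweighted instances without repetition.

\begin{thebibliography}{99}
\small
\bibitem{evenset} A.~Bhattacharyya, \'E.~Bonnet, L.~Egri, S.~Ghoshal,
Karthik~C.~S., B.~Lin, P.~Manurangsi, and D.~Marx. Parameterized intractability of
Even Set and Shortest Vector Problem. \emph{J. ACM}, 68(3), 2021.

\bibitem{bbk} P.~Blagojevi\'c, B.~Bukh, and R.~Karasev. Tur\'an numbers for
$K_{s,t}$-free graphs: topological obstructions and algebraic constructions.
\emph{Israel J. Math.}, 197, 2013.

\bibitem{bukh} B.~Bukh. Random algebraic construction of extremal graphs.
\emph{Bull. London Math. Soc.}, 47(6), 2015.

\bibitem{bkn} B.~Bukh, Karthik~C.~S., and B.~Narayanan. Applications of random
algebraic constructions to hardness of approximation. In \emph{FOCS}, 2021.

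\bibitem{cai} L.~Cai, S.~M.~Chan, and S.~O.~Chan. Random separation: a new method
for solving fixed-cardinality optimization problems. In \emph{IWPEC}, 2006.

\bibitem{chitnis} R.~Chitnis, M.~Cygan, M.~Hajiaghayi, M.~Pilipczuk, and
M.~Pilipczuk. Designing FPT algorithms for cut problems using randomized
contractions. \emph{SIAM J. Comput.}, 45(4), 2016.

\bibitem{book} M.~Cygan, F.~V.~Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx,
M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}.
Springer, 2015.

\bibitem{daskempe} A.~Das and D.~Kempe. Submodular meets spectral: greedy
algorithms for subset selection, sparse approximation and dictionary selection.
In \emph{ICML}, 2011.

\bibitem{hkps} A.~Hayrapetyan, D.~Kempe, M.~P\'al, and Z.~Svitkina. Unbalanced
graph cuts. In \emph{ESA}, 2005.

\bibitem{jain} P.~Jain, L.~Kanesh, F.~Panolan, S.~Saha, A.~Sahu, S.~Saurabh, and
A.~Upasana. Parameterized approximation scheme for biclique-free Max $k$-Weight SAT
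and Max Coverage. In \emph{SODA}, 2023.

\bibitem{kss} R.~Kar, S.~Saha, and A.~Sahu. Parameterized approximation for
minimizing uncovered elements and unsatisfied constraints. arXiv:2611.17951, 2026.

\bibitem{kssmax} R.~Kar, S.~Saha, and A.~Sahu. Parameterized approximation of Max
$k$-Weight CSP: a dichotomy for Boolean languages. arXiv:2610.39751, 2026.

\bibitem{kundu} M.~Kundu, S.~Saha, S.~Saurabh, and A.~Upasana. Fixed budget vs.\
covering target: the Partial Set Cover boundary for bounded VC-dimension.
arXiv:2608.03801, 2026.

\bibitem{lln} B.~Lehmann, D.~Lehmann, and N.~Nisan. Combinatorial auctions with
decreasing marginal utilities. \emph{Games Econom. Behav.}, 55(2), 2006.

\bibitem{lin} B.~Lin. The parameterized complexity of the $k$-Biclique problem.
\emph{J. ACM}, 65(5), 2018.

\bibitem{mrs} P.~Manurangsi, A.~Rubinstein, and T.~Schramm. The Strongish Planted
Clique Hypothesis and its consequences. In \emph{ITCS}, 2021. arXiv:2011.05555.

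\bibitem{marx} D.~Marx. Parameterized complexity of constraint satisfaction
problems. \emph{Comput. Complexity}, 14(2), 2005.
\end{thebibliography}

\end{document}
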